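\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{A Short Proof of Performance Recovery in\\ Output Feedback Adaptive Performance Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trakas and Bechlioulis recently studied an adaptive performance controller for minimum-phase nonlinear systems with amplitude and rate limits. Their main theorem states that, under feasibility, sector and initialization conditions, the controller keeps its guarantees when it is driven by a sufficiently fast prescribed performance observer. We give a short, self-contained proof. One scalar inequality handles the observer, and the funnel constraint reduces to showing that a point in the plane never leaves a triangle. No state-feedback result or singular perturbation model is used. A second scalar inequality gives exponential convergence to the residual set, provided that the error filter is faster than the prescribed rate and the amplitude authority condition holds along the output-feedback solution. Three of the four original feasibility inequalities turn out to be unnecessary.
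\end{abstract}

\begin{IEEEkeywords}
Prescribed performance control; Output feedback; Input constraints; High-gain observers.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{K}{eeping} a tracking error inside a prescribed funnel \cite{ppc,fc} may demand more than the actuator can deliver, and more signals than the sensors provide. The first difficulty can be met by widening the funnel during saturation. This is done in adaptive performance control (APC) \cite{rate,smc} and in input-constrained funnel control \cite{berger24,berger25}. The second is usually met by a high-gain observer whose estimates are saturated against peaking \cite{esfandiari,atassi}, an approach carried over to funnels in \cite{chowdhury,dimanidis}.

Trakas and Bechlioulis \cite{source} treat both difficulties together by combining APC with a prescribed performance observer (PPO); see also \cite{acc}. Their main result \cite[Thm.~2]{source} asserts boundedness, invariance of the funnel, and conditional exponential convergence. Its proof, the only one we know of, first analyzes the state-feedback loop with two barrier Lyapunov functions. It then writes the output-feedback loop in singularly perturbed form, constructs separate compact sets for the observer transient and for later times, and compares the two closed-loop vector fields. The convergence claim is drawn from a corollary and a lemma on the state-feedback loop.

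In this paper we prove the theorem directly. The contributions are as follows:
\begin{itemize}
\item The state-feedback analysis and the comparison of vector fields are replaced by one first-contact argument for two scalars, the filtered error and the funnel width. The input enters this argument only through its amplitude bound.
\item Convergence is proved for the output-feedback loop itself, from the amplitude authority condition along its solution and the original condition on the filter poles. We never need to show that a saturation becomes inactive.
\item The rate feasibility inequality and both output-feedback compatibility inequalities of \cite{source} are dropped.
\end{itemize}

Several ingredients are borrowed. The design, the cancellation \eqref{cancel} and the quadratic form for the observer come from \cite{source}. That a bounded input leaves the observer time to converge is the classical idea of \cite{esfandiari,atassi}. That the widening law, rather than the input, enforces the funnel underlies Berger's proofs with full derivative feedback \cite{berger24}, \cite[Thm.~3.1]{berger25}. Observers are analyzed as stand-alone differentiators in \cite{vasiljevic} and, for a first-order prescribed performance differentiator followed by a first-contact argument, in \cite{gkesoulis}. Lyapunov functions in the form of a maximum are familiar from small-gain theory \cite{jiang}.

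Section~\ref{prel} fixes the setting, and Section~\ref{design} recalls the design and proves the observer estimate. The theorem is proved in Section~\ref{main}. Section~\ref{example} gives an example, and Section~\ref{concl} concludes.

\section{Problem Statement and Preliminaries}\label{prel}
The plant is
\begin{equation}\label{plant}
\dot z=f_0(x,z,d),\qquad
\dot x=Ax+B[f(x,z,d)+g(x,z,d)u],\qquad y=C^Tx=x_1,
\end{equation}
where $z\in\mathbb R^m$, $x\in\mathbb R^n$, $Ax=[x_2,\dots,x_n,0]^T$ and $B=[0,\dots,0,1]^T$. The functions $f_0,f,g$ are locally Lipschitz, and $d(t)$ is bounded and piecewise continuous. The actuator requires $|u|\le\bar u$ and $|\dot u|\le\bar r$. The assumptions are those of \cite{source}.

\begin{assum}\label{a1}
There is a constant $g^*>0$ with $g\ge g^*$.
\end{assum}
\begin{assum}\label{a2}
The initial state $(z(0),x(0))$ lies in a compact set $\mathcal Z_0\times\mathcal X_0$. There are a positive definite, radially unbounded $C^1$ function $V_0$ and a continuous $\varphi\ge0$ such that $\nabla V_0(z)^Tf_0(x,z,d)\le0$ for $\|z\|\ge\varphi(x,d)$.
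\end{assum}
\begin{assum}\label{a3}
The reference $y_r$ is $C^n$, and $y_r,\dots,y_r^{(n)}$ are bounded.
\end{assum}

The tracking error, with components $e_i\coloneqq x_i-y_r^{(i-1)}$, obeys
\begin{equation}\label{err}
\dot e=Ae+B\Delta,\qquad \Delta(t,z,e,u)\coloneqq f+gu-y_r^{(n)}.
\end{equation}

\subsection{Notations}
\begin{itemize}
\item On $(-1,1)$, let $T\coloneqq\operatorname{artanh}$, $J(\xi)\coloneqq T'(\xi)=1/(1-\xi^2)$ and $\cT\coloneqq JT$. Both $T$ and $\cT$ are odd increasing bijections onto $\mathbb R$, and $|\xi|\le|T(\xi)|\le|\cT(\xi)|$.
\item Let $\beta=10^{-6}$. For a level $b>\beta$, $\sat_b$ is the odd function equal to $\chi$ on $[0,b-\beta]$, to $\chi-(\chi-b+\beta)^2/(4\beta)$ on $[b-\beta,b+\beta]$, and to $b$ beyond. It is nondecreasing and $1$-Lipschitz.
\item $\|\cdot\|$ is the Euclidean norm. Differential inequalities on intervals hold almost everywhere.
\end{itemize}

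\subsection{Preliminaries on the Error Filter}
For $\delta,\lambda_1,\dots,\lambda_{n-1}>0$, put
\[
s_0\coloneqq e_1,\qquad s_j\coloneqq\dot s_{j-1}+\lambda_js_{j-1},\qquad s\coloneqq\delta s_{n-1}=w^Te .
\]
The vector $(s_0,\dots,s_{n-1})$ is an invertible linear function of $e$. For $c,c'\ge0$ and $0\le l<\lambda_j$, variation of constants gives, on any interval starting at $0$, the standard estimate (cf.\ \cite{dimanidis})
\begin{equation}\label{filter}
|s_j|\le c+c'e^{-lt}\quad\Longrightarrow\quad
|s_{j-1}|\le\frac{c}{\lambda_j}+\Big(|s_{j-1}(0)|+\frac{c'}{\lambda_j-l}\Big)e^{-lt}.
\end{equation}
Thus a bound on $s$ bounds $e$ and $x$, and hence gives $\varphi(x,d)\le\bar\varphi$ for some $\bar\varphi$. By Assumption~\ref{a2}, $V_0(z)$ then cannot exceed the larger of $\max_{\mathcal Z_0}V_0$ and $\max_{\|z\|\le\bar\varphi}V_0$. So for each $\bar\rho_u>0$ there is a compact set $\Omega$ such that every solution of \eqref{plant} from $\mathcal Z_0\times\mathcal X_0$ with $|u|\le\bar u$ satisfies
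\begin{equation}\label{Omega}
|s|<\bar\rho_u\ \text{on }[0,t]\quad\Longrightarrow\quad(z(t),e(t))\in\Omega .
\end{equation}

\section{Controller and Observer}\label{design}
\subsection{Output-Feedback Controller}
Let $b_u=\bar u$ and $b_r=\bar r$. For $i\in\{u,r\}$, take $k_i,l_{i_0},\rho_i^\infty>0$ and $l_{i_1}\ge0$, where $\rho_u^\infty=\delta e_\infty\prod_j\lambda_j$ and $e_\infty$ is the desired accuracy. For $|\xi|<1$ define
\begin{align*}
\sigma_i(\xi)&\coloneqq\sat_{b_i}(k_i\cT(\xi)),&
l_i(\xi)&\coloneqq l_{i_0}+l_{i_1}(b_i-|\sigma_i(\xi)|),\\
D_i(\xi)&\coloneqq\frac{k_i\cT(\xi)-\sigma_i(\xi)}{\xi},\quad D_i(0)\coloneqq0,&
a_i(\xi,\rho)&\coloneqq D_i(\xi)-l_i(\xi)(\rho-\rho_i^\infty).
\end{align*}
The function $l_i\ge l_{i_0}$ is bounded, $D_i\ge0$ vanishes near $0$, and $a_i$ is locally Lipschitz. By definition,
\begin{equation}\label{cancel}
\xi a_i(\xi,\rho)=k_i\cT(\xi)-\sigma_i(\xi)-\xi l_i(\xi)(\rho-\rho_i^\infty).
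\end{equation}
Given an estimate $\hat e$ of $e$ and a margin $\xi_s\in(0,1-\beta)$, set
\[
\xi_u\coloneqq\frac{s}{\rho_u},\qquad
\hat\xi_u\coloneqq\sat_{1-\xi_s}\Big(\frac{w^T\hat e}{\rho_u}\Big),\qquad
\xi_r\coloneqq\frac{u+\sigma_u(\hat\xi_u)}{\rho_r}.
\]
In this notation the controller of \cite{source} is
\begin{equation}\label{ctrl}
\dot\rho_u=a_u(\hat\xi_u,\rho_u),\qquad
\dot\rho_r=a_r(\xi_r,\rho_r),\qquad
\dot u=-\sigma_r(\xi_r).
\end{equation}

\emph{Feasibility.} Fix $\bar\rho_u>\rho_u^\infty$, $\bar\xi_u\in(0,1)$ and any compact $\Omega$ satisfying \eqref{Omega}. Let $H_u$ bound the absolute value of
\begin{equation}\label{h}
h\coloneqq w^T(Ae+B\Delta)+\sigma_u(\xi)+\xi l_u(\xi)(\rho-\rho_u^\infty),\qquad \xi=w^Te/\rho,
\end{equation}
over all $t\ge0$, $(z,e)\in\Omega$, $|u|\le\bar u$ and $\rho\in[\rho_u^\infty,\bar\rho_u)$ with $|\xi|=\bar\xi_u$. We require
\begin{equation}\label{feas}
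H_u<k_u\cT(\bar\xi_u),\qquad
\bar\xi_u<1-\xi_s-\beta,\qquad
M_u\coloneqq\max_{|\xi|\le\bar\xi_u}D_u(\xi)<l_{u_0}(\bar\rho_u-\rho_u^\infty).
\end{equation}

\emph{Amplitude authority.} For the convergence claim only, we require that the solution satisfy, for all $t$ beyond some $\tau_0\ge0$,
\begin{equation}\label{auth}
|q_u|\le(\bar u-\beta)g,\qquad\text{where}\quad
\delta q_u\coloneqq\dot s+\delta g\,\sigma_u(\xi)+\xi l_u(\xi)(\rho_u-\rho_u^\infty).
\end{equation}
This $q_u$ is the quantity in \cite[Cor.~1]{source}, which is written for state feedback, where $\xi=\xi_u$. Under output feedback each occurrence of $\xi$ may be read as $\xi_u$ or as $\hat\xi_u$. Our proof covers all of these choices.

\subsection{Prescribed Performance Observer}
Fix $r(0),l_o>0$ and positive gains $\gamma=[\gamma_1,\dots,\gamma_n]^T$. For $0<r_\infty<\min\{1,r(0)\}$, let $r(t)=(r(0)-r_\infty)e^{-l_ot}+r_\infty$. With $\hat e_{n+1}\coloneqq0$, the PPO is
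\begin{equation}\label{ppo}
\dot{\hat e}_i=\hat e_{i+1}+\frac{\gamma_ir}{r_\infty^i}T(\xi_o),\quad i=1,\dots,n,\qquad
\xi_o\coloneqq\frac{e_1-\hat e_1}{r}.
\end{equation}
Let $G(J)\coloneqq\operatorname{diag}(J,1,\dots,1)$ and $A_o(J)\coloneqq G(J)(A-\gamma C^T)$. As in \cite{source}, we require $P=P^T\succ0$, $q>0$ and $0<\mu_o<\bar\xi_o<1$ such that
\begin{equation}\label{sector}
A_o(J)^TP+PA_o(J)\preceq-qI\quad\text{for }1\le J\le J(\bar\xi_o),\qquad
\sqrt{\frac{P_{11}}{\lambda_{\min}(P)}}\,T(\mu_o)<T(\bar\xi_o).
\end{equation}
The next lemma does not involve the controller.

\begin{lem}\label{obs}
Assume \eqref{sector}, and let $\bar\Delta,E,\tau,\nu>0$. There is $r^*>0$ with the following property for all $r_\infty\in(0,r^*)$. Suppose that \eqref{err} and \eqref{ppo} hold on an interval starting at $0$, with $|\Delta|\le\bar\Delta$, $\|e(0)-\hat e(0)\|\le E$ and $|\xi_o(0)|\le\mu_o$. Then on this interval $T(\xi_o)$ and $e-\hat e$ are bounded, and $\|e(t)-\hat e(t)\|\le\nu$ for $t\ge\tau$.
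\end{lem}
\begin{proof}
Write $\varepsilon=r_\infty$, $\ell=-\dot r/r\in[0,l_o]$ and $\zeta_i=\varepsilon^{i-1}(e_i-\hat e_i)/r$. Then $\zeta_1=\xi_o$ and
\begin{equation}\label{zeta}
\dot\zeta=\varepsilon^{-1}\big(A\zeta-\gamma T(\xi_o)\big)+\ell\zeta+\varepsilon^{n-1}B\Delta/r .
\end{equation}
Let $n\ge2$. The vector $v=[T(\xi_o),\zeta_2,\dots,\zeta_n]^T$ satisfies
\[
\dot v=\varepsilon^{-1}A_o(J(\xi_o))v+\ell G(J(\xi_o))\zeta+\varepsilon^{n-1}B\Delta/r .
\]
Scale $(P,q)$ so that $\lambda_{\min}(P)=1$. Put $p=\sqrt{\lambda_{\max}(P)}$, $\alpha=q/(4p^2)$ and $W=\sqrt{v^TPv}$, so that $\|\zeta\|\le\|v\|\le W\le p\|v\|$. As long as $|\xi_o|\le\bar\xi_o$, \eqref{sector} gives
\[
\dot W\le-\Big(\frac{2\alpha}{\varepsilon}-pl_oJ(\bar\xi_o)\Big)W+\frac{p\bar\Delta\varepsilon^{n-1}}{r}.
\]
For small $\varepsilon$ the bracket is at least $\alpha/\varepsilon$. Since $1/r$ is increasing, integration yields, with $c=p\bar\Delta/\alpha$,
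\begin{equation}\label{W}
W(t)\le W(0)e^{-\alpha t/\varepsilon}+c\,\varepsilon^n/r(t).
\end{equation}
The triangle inequality gives $W(0)\le\sqrt{P_{11}}\,T(\mu_o)+p\varepsilon E/r(0)$, and $\varepsilon^n/r\le\varepsilon$. By \eqref{sector}, the right side of \eqref{W} is therefore less than $T(\bar\xi_o)$ for small $\varepsilon$. As $|T(\xi_o)|\le W$, the value $|\xi_o|=\bar\xi_o$ is never reached, so \eqref{W} holds on the whole interval. Consequently
\[
\|e-\hat e\|\le\varepsilon^{1-n}rW\le r(0)T(\bar\xi_o)\,\varepsilon^{1-n}e^{-\alpha t/\varepsilon}+c\varepsilon,
\]
which tends to $0$ with $\varepsilon$, uniformly in $t\ge\tau$.

For $n=1$, \eqref{zeta} shows that $|\xi_o|$ decreases whenever $\gamma_1|T(\xi_o)|>l_o+\bar\Delta$. Also $|T(\xi_o)|\ge|\xi_o|$ gives $\frac{d}{dt}|e-\hat e|\le-\gamma_1|e-\hat e|/\varepsilon+\bar\Delta$. Both conclusions follow.
\end{proof}

\section{Main Results}\label{main}
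\subsection{Performance Recovery}
\begin{thm}\label{thm}
Let Assumptions~\ref{a1}--\ref{a3}, \eqref{feas} and \eqref{sector} hold. Let $\mathcal K$ be a compact set of initial values $(z(0),x(0),\hat e(0),\rho_u(0))$, with $(z(0),x(0))\in\mathcal Z_0\times\mathcal X_0$, on which
\[
|s(0)|<\bar\xi_u\rho_u(0),\qquad\rho_u^\infty\le\rho_u(0)<\bar\rho_u,\qquad|\xi_o(0)|\le\mu_o .
\]
Then there is $r^*>0$ such that the following holds for every $r_\infty\in(0,r^*)$. Each solution of \eqref{plant}, \eqref{ctrl}, \eqref{ppo} that starts in $\mathcal K$ with $|u(0)|\le\bar u$, $\rho_r(0)\ge\rho_r^\infty$ and $|\xi_r(0)|<1$ exists for all $t\ge0$, and:
\begin{enumerate}
\item every closed-loop signal is bounded, with $|u|\le\bar u$ and $|\dot u|\le\bar r$;
\item $|s(t)|<\bar\xi_u\rho_u(t)<\rho_u(t)<\bar\rho_u$ for all $t\ge0$;
\item if $l_{u_0}<\min_j\lambda_j$ and the solution satisfies \eqref{auth}, then $|e_1(t)|\le e_\infty+\bar e_1e^{-l_{u_0}t}$ for some constant $\bar e_1$ and all $t\ge0$.
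\end{enumerate}
\end{thm}
\begin{proof}
Let $L$ be a Lipschitz constant of $a_u$ on $\mathcal Q\coloneqq[-1+\xi_s,1-\xi_s]\times[\rho_u^\infty,\bar\rho_u]$. Define the saturation threshold $\xi_a\in(0,1)$ by $k_u\cT(\xi_a)=\bar u-\beta$. By \eqref{feas} and $\xi_a<1$, we can fix $\kappa\in(0,\xi_s]$ so small that
\begin{equation}\label{kappa}
H_u+L\kappa<k_u\cT(\bar\xi_u),\qquad
M_u+L\kappa<l_{u_0}(\bar\rho_u-\rho_u^\infty),\qquad
(\xi_a+\kappa)\Big(\rho_u^\infty+\frac{2L\kappa}{l_{u_0}}\Big)\le\rho_u^\infty .
\end{equation}
In the variables $(z,e,\hat e,r,\rho_u,\rho_r,u)$, the closed loop is locally Lipschitz, and piecewise continuous in $t$, on the open set where $r,\rho_u,\rho_r>0$ and $|\xi_o|,|\xi_r|<1$. It thus has a unique maximal solution on an interval $[0,\tau_{\max})$, and $\tau_{\max}=\infty$ if this solution stays in a compact subset \cite[Thm.~54, Prop.~C.3.6]{sontag}. On this interval $|u|\le\bar u$, because $u\dot u<0$ when $|u|>\bar u$. Likewise $\rho_i\ge\rho_i^\infty$, because $a_i>0$ when $\rho_i<\rho_i^\infty$.

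\emph{Phase A (the funnel).} We show that $(s,\rho_u)$ stays in the open triangle
\[
\Sigma\coloneqq\{(s,\rho):\ |s|<\bar\xi_u\rho,\ \rho<\bar\rho_u\}.
\]
Up to and including a first contact with $\partial\Sigma$, we have $(z,e)\in\Omega$ by \eqref{Omega}, and $(\hat\xi_u,\rho_u)\in\mathcal Q$. Hence $|\Delta|$ has a bound $\bar\Delta$, and the speed of $(s,\rho_u)$ is bounded, both independently of $r_\infty$ and of the initial values. Since $\mathcal K$ is compact, no contact occurs before some time $\tau>0$ that is likewise independent of them. Take $r^*$ from Lemma~\ref{obs} for these $\bar\Delta$ and $\tau$, with $\nu=\kappa\rho_u^\infty/\|w\|$ and with $E$ a bound for $\|e(0)-\hat e(0)\|$ on $\mathcal K$.

The map $\sat_{1-\xi_s}$ is $1$-Lipschitz and fixes every point of $[-\bar\xi_u,\bar\xi_u]$. So from time $\tau$ up to and including a first contact,
\begin{equation}\label{close}
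|\hat\xi_u-\xi_u|\le\kappa\rho_u^\infty/\rho_u\le\kappa,\qquad\text{hence}\qquad
|\dot\rho_u-a_u(\xi_u,\rho_u)|\le L\kappa .
\end{equation}
Suppose there is a first contact, and take left derivatives there. (If $d$ jumps at that time, the bound $H_u$ passes to the left limit.) If $\rho_u=\bar\rho_u$, then
\[
\dot\rho_u\le M_u-l_{u_0}(\bar\rho_u-\rho_u^\infty)+L\kappa<0 .
\]
Otherwise $\rho_u<\bar\rho_u$ and $|\xi_u|=\bar\xi_u$. By \eqref{cancel} and \eqref{h}, $\dot s-\xi_ua_u(\xi_u,\rho_u)=h-k_u\cT(\xi_u)$, so
\[
\frac{d}{dt}\big(|s|-\bar\xi_u\rho_u\big)=\sgn(s)(\dot s-\xi_u\dot\rho_u)\le H_u-k_u\cT(\bar\xi_u)+L\kappa<0 .
\]
Either sign contradicts arrival from inside $\Sigma$. Hence claim~2 and the conclusions of Lemma~\ref{obs} hold on $[0,\tau_{\max})$, and so does \eqref{close} for $t\ge\tau$.

\emph{Phase B (boundedness).} By Phase~A, $z$, $e$, $\hat e$, $T(\xi_o)$ and $\rho_u$ are bounded, and therefore so are $\dot{\hat e}$ and $\dot\rho_u$. Since $\rho_u\ge\rho_u^\infty$ and $|\hat\xi_u|\le1-\xi_s$, the signal $\sigma_u(\hat\xi_u)$ has a bounded derivative. By \eqref{cancel} and \eqref{ctrl},
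\[
\rho_r\dot\xi_r=\Big[\frac{d}{dt}\sigma_u(\hat\xi_u)+l_r(\xi_r)\,\xi_r(\rho_r-\rho_r^\infty)\Big]-k_r\cT(\xi_r).
\]
Because $|\xi_r|\rho_r=|u+\sigma_u(\hat\xi_u)|\le2\bar u$, the bracket is bounded in absolute value by some $Q$, which may depend on $r_\infty$. Thus $|\xi_r|$ decreases whenever $k_r|\cT(\xi_r)|>Q$, and so it stays away from $1$. Then $D_r(\xi_r)$ is bounded, and $\dot\rho_r\le D_r(\xi_r)-l_{r_0}(\rho_r-\rho_r^\infty)$ bounds $\rho_r$. The solution stays in a compact subset of its domain, so $\tau_{\max}=\infty$. As $|\dot u|=|\sigma_r(\xi_r)|\le\bar r$, claims~1 and~2 follow.

\emph{Phase C (convergence).} Let $\xi_b\coloneqq\xi_a+\kappa$ and $V\coloneqq\max\{|s|,\xi_b\rho_u\}$. We show that
\begin{equation}\label{V}
\dot V\le-l_{u_0}(V-\rho_u^\infty)\qquad\text{for }t\ge\max\{\tau,\tau_0\}.
\end{equation}
The function $V$ is Lipschitz, and almost everywhere its derivative is that of any entry attaining the maximum.

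If $|\xi_u|<\xi_b$, then $|\hat\xi_u|\le\xi_a+2\kappa$ by \eqref{close}. Since $D_u=a_u(\cdot,\rho_u^\infty)$ vanishes on $[-\xi_a,\xi_a]$, we get $D_u(\hat\xi_u)\le2L\kappa$. The last inequality in \eqref{kappa} then gives
\[
\xi_b\dot\rho_u\le\xi_b\big(2L\kappa-l_{u_0}(\rho_u-\rho_u^\infty)\big)\le-l_{u_0}(\xi_b\rho_u-\rho_u^\infty).
\]

If $|\xi_u|\ge\xi_b$, assume $s>0$, the other sign being symmetric. By \eqref{close}, both $\xi=\xi_u$ and $\xi=\hat\xi_u$ satisfy $\xi_a\le\xi\le1-\xi_s$ and $\xi\rho_u\ge s-\kappa\rho_u^\infty$. In particular $\sigma_u(\xi)\ge\bar u-\beta$, so \eqref{auth} and $\kappa\le\xi_s$ give
\[
\dot s\le-l_{u_0}\,\xi(\rho_u-\rho_u^\infty)\le-l_{u_0}\big(s-(\kappa+1-\xi_s)\rho_u^\infty\big)\le-l_{u_0}(s-\rho_u^\infty).
\]

This proves \eqref{V}. As $s$ is bounded, $|s(t)|\le\rho_u^\infty+c'e^{-l_{u_0}t}$ for some $c'$ and all $t\ge0$. Applying \eqref{filter} $n-1$ times and using $\rho_u^\infty=\delta e_\infty\prod_j\lambda_j$ gives claim~3.
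\end{proof}

\subsection{Relation to the Original Statement}
\begin{rem}
Theorem~\ref{thm} contains \cite[Thm.~2]{source}. There, $\Omega=\Omega_z\times\Omega_e$ and $\bar\rho_u>\rho_u(0)$. The constant $H_u$ bounds the same $|h|$ without the restriction to $|\xi|=\bar\xi_u$, and $\bar\xi_u$ is chosen so that $H_u<k_uT(\bar\xi_u)$. This gives the first inequality in \eqref{feas}. The second is assumed there, and the third is the amplitude half of the feasibility condition \cite[(17)]{source}. We have used neither the rate half of that condition nor the two inequalities of the output-feedback compatibility condition. For claim~3, \eqref{auth} follows from the hypothesis $\bar u>\beta+\sup_{t\ge\tau_0}|q_u/g|$ of \cite[Cor.~1]{source}, evaluated along the solution in question. The rate hypothesis of that corollary and its requirement of inactive saturations at $\tau_0$ are not needed.
\end{rem}

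\begin{rem}\label{scope}
Feasibility is a strong requirement, here as in \cite{source}. If $|\xi|=\bar\xi_u$ and $\rho_u^\infty+M_u/l_{u_0}\le\rho<\bar\rho_u$, then $a_u(\xi,\rho)\le0$. By \eqref{cancel}, \eqref{h} and \eqref{feas}, $|s|$ must then decrease at the corresponding points of $\Omega$ for every admissible input.
\end{rem}

\section{An Illustrative Example}\label{example}
This example is not needed for the proof. It shows that \eqref{feas} and \eqref{sector} can be met. It also shows that in claim~3 the conditions of \cite[Cor.~1]{source} must refer to the output-feedback solution: imposing them on the state-feedback solution from the same plant state is not enough.

Take $n=2$, $y_r=0$, $\delta=1$ and $\lambda_1=2$, so that $s=2x_1+x_2$. Let
\[
f=z-s-2x_2,\qquad g=1,\qquad f_0=(3-z)(z^2+s^2),
\]
with $x(0)=0$ and $z(0)=u(0)=0$. Then $\dot s=-s+z+u$. Assumption~\ref{a2} holds with $V_0=z^2$ and $\varphi=3$, and we may take $|z|\le3$ on $\Omega$. Choose $\bar u=l_{u_0}=\rho_u^\infty=\rho_u(0)=1$, so that $e_\infty=1/2$. Choose also $k_u=13$, $\bar\xi_u=1/2$, $\xi_s=1/4$, $\bar\rho_u>1+\max_{|\xi|\le3/4}D_u(\xi)$ and $l_{u_1}=1/\bar\rho_u$. For all $|\xi|<1$,
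\[
|h|=\big|z+u-\xi+\sigma_u(\xi)+l_{u_1}\xi(1-|\sigma_u(\xi)|)(\rho-1)\big|\le7<13\,T(1/2),
\]
so \eqref{feas} holds. The additional feasibility inequalities of \cite{source} hold too once its auxiliary constant $\bar\rho_r$ is large, since $|\xi_r|\rho_r\le2\bar u$. For $\gamma=[2,1]^T$ the matrix $A_o(1)$ is Hurwitz, so \eqref{sector} holds with $\bar\xi_o$, and then $\mu_o$, small enough.

Under state feedback, $x$, $z$ and $u$ vanish identically, and the conditions of \cite[Cor.~1]{source} hold trivially. Under output feedback with $\hat e(0)=[0,1]^T$ and $\rho_r(0)>\max\{1,\rho_r^\infty\}$, we have $\dot u(0)\ne0$. Then $s\not\equiv0$, since $s\equiv0$ would force $z\equiv0$ and $u\equiv0$. Hence $z$ becomes positive and increases to $3$. It follows that $\liminf_{t\to\infty}s\ge2$ and $\liminf_{t\to\infty}e_1\ge1>e_\infty$ for every $r_\infty\in(0,r^*)$.

\section{Conclusions}\label{concl}
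Under \eqref{feas} and \eqref{sector}, the recovery theorem of \cite{source} follows from the observer bound \eqref{W}, a sign check on the sides of a triangle, and the decay estimate \eqref{V}. The rate loop needs only a boundedness check after the funnel has been established. Plants that rely on the input to reduce $|s|$ near the top of the funnel fall outside these hypotheses (Remark~\ref{scope}) and would require a different feasibility condition.

\end{document}
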